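# Exact Random-Order Packing with π²/6 Nats of Advice per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much advice an online algorithm needs in order to output an exactly optimal solution. We consider a class of packing problems that contains the secretary problem, weighted matching, and combinatorial auctions with arbitrary valuations. The advice is error-free, the number $n$ of requests is known, and running time is unrestricted.

When the requests arrive in uniformly random order and the solution uses at most $k$ items, we show that $\kappa k+2$ bits suffice in expectation for every $n$, where $\kappa=\pi^2/(6\ln 2)\approx 2.373$. The constant $\kappa$ cannot be lowered. In particular, linear expected advice yields a maximum-weight matching of an $n\times n$ bipartite graph in random order, whereas adversarial order requires $\Theta(n\log n)$ bits.

When the requests are instead independent, with known finitely supported distributions, $4k+2$ bits suffice in expectation in any fixed order. In that setting, one public message of expected length $6k+O(\log (k+1))$ even lets every request compute its part of the optimum without seeing any other request.

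## 1 Introduction

In the *secretary problem*, $n$ candidates appear in random order, and an algorithm must commit to the best one at the moment it appears. The problem is the one-item case of online allocation, in which agents arrive one at a time and each must immediately receive a bundle of items. Two stochastic models dominate this area. In the *random-order* model, the agents are chosen adversarially and then shuffled. In the *prophet* model, they are drawn independently from known distributions.

Advice about the future can compensate for the need to act online. Nourmohammadi et al. (2026) proposed a particularly direct form of it for the ordinal secretary problem, namely the *position* of the best candidate. They asked what such advice can achieve, and suggested bipartite matching and prophet inequalities as further settings.

Position advice extends to any allocation problem: for each of the $k$ items, name the arrival that should receive it. This takes $k\log n$ bits and amounts to writing down the answer. For matching in adversarial order, essentially nothing shorter works (Miyazaki 2014). In the stochastic models, however, the agents already seen carry information about those still to come. This leads to our main question: *How much must an online algorithm be told about the future in order to allocate exactly optimally?*

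We show that in both models the answer is a constant number of bits per item in expectation, regardless of the number of agents and of their valuations. In random order we determine the constant. It equals the information needed to identify the best secretary, so no combinatorial auction is asymptotically harder than separate secretary problems, one for each item.

### 1.1 Our Contribution

We define *online packing with advice* (OPA), in which each request offers a menu of subspaces and the chosen subspaces must be linearly independent, with total dimension at most $k$. In an auction, $k$ is the number of items allocated. The table gives the expected number of advice bits needed for exact optimality. The lower bounds hold for bipartite matching with $n=Nk$, and $o(1)$ refers to $N\to\infty$.

| Input model | Upper bound | Lower bound |
|---|---|---|
| Adversarial requests, random order | $\kappa k+2$ | $(\kappa-o(1))k$ |
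| Independent requests with known finite distributions, fixed order | $4k+2$ | $(\kappa-o(1))k$ |
| The same requests, each seeing only itself and the advice | $6k+2\log(6k+1)+1$ | $(\kappa-o(1))k$ |
| Adversarial requests and order | $k\lceil\log(n+1)\rceil$ for $k$ items | $k\log(n/k)$ |

The first row is our main result (Theorems 1 and 2). Its algorithm is deterministic and ordinal: it uses values only to compare assignments of the requests already seen. It also gives an algorithm *without* advice that finds the exact optimum with probability at least $e^{-\pi^2k/6}$, for every $n$.

The next two rows follow from a statement about arbitrary functions of independent inputs (Theorem 3). Up to a factor of six and a logarithmic term, telling all $n$ parties their outputs by one broadcast costs no more than telling a random half of them, who may pool their inputs.

Section 4 gives a high-probability bound and treats arbitrary matroids and integer capacities. Throughout, the advice is correct. We measure its length, and make no claim about erroneous advice or computational efficiency.

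### 1.2 Related Work

We use the advice-tape model of Böckenhauer et al. (2009), with the number of bits averaged over the randomness of the input.

**Secretaries with advice.** Nourmohammadi et al. (2026) obtained consistency–robustness trade-offs for a predicted position, and Balkanski et al. (2026) determined the optimal trade-off in that model. Other forms of advice include signals attached to candidates (Dütting et al. 2021), queries (Benomar and Perchet 2023), and timed precursors (Eberle and Lindermayr 2026). For a single secretary, $b$ bits select one of $2^b$ stopping rules. A constant bound for $k=1$ is therefore implicit in results on multiple choices (Gilbert and Mosteller 1966; Ezra, Feldman, and Nehama 2018). Our concern is the case of many interacting items.

**Matching with advice.** Without advice, weighted bipartite matching in random order has optimal competitive ratio $1/e$ (Kesselheim et al. 2013). In adversarial order, an exact maximum matching takes $\Theta(n\log n)$ advice bits (Miyazaki 2014). A $(1-\varepsilon)$-approximation takes $\Omega(n\log(1/\varepsilon))$ and $O(n/\varepsilon^5)$ bits (Dürr, Konrad, and Renault 2016). Linear advice gives exact optimality for matching on a line (Csaba and Nagy-György 2024). We know of no earlier linear bound for general bipartite matching in random order.

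**Coordination.** Cummings et al. (2016) introduced the broadcast model of Section 3. They obtain near-optimal solutions of separable convex programs on worst-case inputs by publishing regularized prices. We assume independent inputs, and in exchange obtain exact optimality without convexity.

**Techniques.** Lemma 2 applies the skew two-families theorem (Lovász 1977; Frankl 1982), in the manner of representative families (Marx 2009; Fomin et al. 2016). Our use of the chain rule is related to leave-one-out prediction (Haussler, Littlestone, and Warmuth 1994), to the inequality of Han (1978), and to the random-order entropy argument of Radhakrishnan (1997). The quantity in Lemma 3 is causally conditioned entropy, whose coding interpretation is known (Permuter, Kim, and Weissman 2011). Mikkelsen (2016) proves related information-theoretic lower bounds on advice. Sending the index of an accepted sample, as in Section 3, is also a standard device (Harsha et al. 2010).

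## 2 R-PACK: An Algorithm for Random Arrivals

This section defines OPA, presents our random-order algorithm, and proves that its leading constant is optimal. We write $\log$ for the binary logarithm and $h(p)=-p\log p-(1-p)\log(1-p)$.

### 2.1 Problem Statement of OPA

A vector space over some field and integers $n,k\ge1$ are known in advance. There are $n$ requests, with distinct identifiers from a totally ordered set. Each request has a finite ordered *menu* of options. An option consists of a finite-dimensional subspace and a real value.

An *assignment* $a$ on a set $T$ of requests picks one option for each member of $T$. Its *size* $|a|$ is the sum of the chosen dimensions, and $\operatorname{span}(a)$ is the sum of the chosen subspaces. It is *independent* if this sum is direct. A *solution* is an independent assignment on all $n$ requests with size at most $k$. We assume that a solution exists.

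For assignments on the same set, write $a\succ a'$ if $a$ has larger total value. Break ties at the smallest identifier where they differ, in favor of the earlier option. For any assignment $b$ on a disjoint set,

$$a\succ a'\quad\Longrightarrow\quad(a,b)\succ(a',b).\tag{1}$$

Let $a^*$ be the $\succ$-best solution, and $a^*_T$ its restriction to $T$. It is optimal, and it does not depend on the arrival order.

The following problems are instances of OPA.

- **Combinatorial auctions.** Items are coordinate vectors, and a bundle is the span of its items. Valuations are arbitrary, and $k$ can be the number of items.
- **Matching.** Bundles with at most one item give weighted bipartite matching, and a single item gives the secretary problem. If each request is an edge of a graph and may take its two endpoints, we obtain general matching with edge arrivals.
- **Linear matroids.** A request that may take one vector gives the matroid secretary problem for a linear matroid. Taking one vector in each of several direct summands gives the intersection of matroids represented over a common field.

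The requests arrive one at a time, revealing their identifiers and menus. The algorithm must choose an option immediately. It may read successive bits from a tape, written beforehand by an oracle that knows the instance and the order. Its *advice cost* is the number of bits read. If no bound $k$ is given, the oracle can announce the size $k$ of the optimum with $O(\log(k+2))$ further bits.

A *guessing rule* gives a distribution $q_t$ on the current menu at each step $t$, based on the requests seen and the decisions made. Let $Q$ be the product of the probabilities that it gives to the decisions of $a^*$, each evaluated when all earlier decisions agree with $a^*$. The next lemma is arithmetic coding (Cover and Thomas 2006).

**Lemma 1.** *Every guessing rule yields a deterministic online algorithm that, whenever $Q>0$, outputs $a^*$ and reads at most $\log(1/Q)+2$ bits.*

*Proof.* The algorithm maintains a half-open interval, initially $[0,1)$. At step $t$ it splits the interval in the proportions $q_t$. It reads bits until the dyadic interval described by all bits read lies in one piece, and then chooses that option and keeps that piece.

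The decisions of $a^*$ lead to an interval of length $Q$. This contains a dyadic interval of length $2^{-\ell}$ with $\ell=\lceil\log(1/Q)\rceil+1$. The oracle writes its $\ell$ bits. ∎

### 2.2 $\mathcal F(T)$: The Shortlist

We first bound the number of ways in which the optimum can treat the requests seen so far.

**Definition 1** (Shortlist). *An independent assignment $a$ on $T$ belongs to $\mathcal F(T)$ if there is a subspace $Y$, called a witness, such that*

- *$\dim Y\le k-|a|$ and $\operatorname{span}(a)\cap Y=\{0\}$, and*
- *$\operatorname{span}(a')\cap Y\ne\{0\}$ for every independent assignment $a'\succ a$ on $T$ with $|a'|=|a|$.*

The witness stands for the resources used by future requests. The shortlist depends only on the requests in $T$, and on their values only through $\succ$.

**Lemma 2.** *For every $T$, we have $a^*_T\in\mathcal F(T)$, and $\mathcal F(T)$ has at most $\binom ks$ members of size $s$.*

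*Proof.* Let $Y$ be the span of $a^*$ outside $T$. The first condition holds because $a^*$ is a solution. If some $a'$ violated the second, then replacing $a^*_T$ by $a'$ would give a solution, which is better than $a^*$ by (1). Hence $a^*_T\in\mathcal F(T)$.

Let $a^1\succ\dots\succ a^r$ be the members of size $s$, with spans $E_i$ and witnesses $Y_i$. Then

$$E_i\cap Y_i=\{0\},\qquad E_i\cap Y_j\neq\{0\}\quad\text{for }i<j.$$

The bound is now the skew two-families theorem, whose proof we recall. Extend scalars to an infinite field, and use new coordinates to enlarge each $Y_i$ to dimension $k-s$. Both displayed conditions persist. A generic linear map from the span of all these subspaces to a $k$-dimensional space is bijective on every $E_i\oplus Y_i$.

Let $e_i$ and $y_i$ be the exterior products of bases of the images of $E_i$ and $Y_i$. Then $e_i\wedge y_i\ne0$, while $e_i\wedge y_j=0$ for $i<j$. Suppose that $\sum_i\lambda_ie_i=0$ and that $j$ is the last index with $\lambda_j\neq0$. Wedging with $y_j$ gives a contradiction. So the $e_i$ are linearly independent in a space of dimension $\binom ks$. ∎

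### 2.3 R-PACK: Guessing in Identifier Order

For $|T|=t<n$, give each $a\in\mathcal F(T)$ the weight

$$w_T(a)=\Big(\frac tn\Big)^{|a|}\Big(1-\frac tn\Big)^{k-|a|}.\tag{2}$$

By Lemma 2 and the binomial theorem, these weights sum to at most one.

---

**Algorithm 1: Random-order packing with advice (R-PACK)**

**Inputs:** $n$, $k$, and the advice tape.

When request $i$ arrives at step $t$, let $T$ be the set of the first $t$ requests.

1. If $t=n$, compute $a^*$ and choose $a_i^*$. Otherwise continue.
2. Keep the members of $\mathcal F(T)$ that agree with the decisions made for those requests in $T$ *whose identifiers are smaller than that of $i$*.
3. Let $q_t(b)$ be the fraction of the kept weight that assigns option $b$ to $i$. If nothing is kept, let $q_t$ be uniform.
4. Decode the decision from the tape using $q_t$, as in Lemma 1.

---

Step 2 deliberately ignores some known decisions. This makes the costs telescope on every instance, without any prior over instances.

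In the secretary problem, the shortlist has two members: reject everyone, or accept the best so far. The guessing rule then accepts a best-so-far candidate at step $t$ with probability $t/n$.

Define

$$C_n=\sum_{t=1}^{n-1}\frac{h(t/n)}{t}.$$

The function $h(p)/p$ is decreasing, and $C_n$ is its right Riemann sum. Therefore $C_n\le\kappa$ and $C_n\to\kappa$, where

$$\kappa=\int_0^1\frac{h(p)}p\,dp=\frac1{\ln2}\int_0^1\Big(\ln\frac{1-p}{p}-\frac{\ln(1-p)}p\Big)dp=\frac{\pi^2}{6\ln 2}.$$

**Theorem 1.** *On every OPA instance, R-PACK outputs the optimum $a^*$ in every arrival order. If the order is uniformly random, its expected advice cost is at most $kC_n+2\le\kappa k+2$.*

For bipartite matching with $n$ vertices on each side, this is at most $2.374n+2$ bits, with arbitrary edge weights.

### 2.4 Proof of Theorem 1

We bound the total cost over all possible last arrivals of a set $T$, and then average over the order.

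Fix $T=\{i_1<\dots<i_t\}$, listed by identifier, with $t<n$. Let $W_j$ be the total weight of the members of $\mathcal F(T)$ that agree with $a^*$ on $i_1,\dots,i_j$. Then $W_0\le1$, and $W_t=w_T(a_T^*)>0$ by Lemma 2.

Suppose that $T$ is the set of the first $t$ arrivals, that $i_j$ is the last of them, and that all earlier decisions agree with $a^*$. The rule gives the correct option probability exactly $W_j/W_{j-1}>0$. Hence $Q>0$ in every order, and the algorithm outputs $a^*$. Writing $c(T,i_j)=\log(W_{j-1}/W_j)$, we get

$$\sum_{i\in T}c(T,i)=\log\frac{W_0}{W_t}\le\log\frac1{w_T(a_T^*)}.\tag{3}$$

Now let the order be uniformly random. Let $T_t$ be the set of the first $t$ arrivals, let $c_t=c(T_t,i)$ for the $t$-th arrival $i$, and put $L_t=\log(1/w_{T_t}(a^*_{T_t}))$. Given $T_t,\dots,T_n$, the $t$-th arrival is uniform in $T_t$. Thus (3) gives

$$\mathbb E[c_t\mid T_t,\dots,T_n]\le L_t/t.\tag{4}$$

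By (2),

$$L_t=k\log\frac n{n-t}+|a^*_{T_t}|\log\frac{n-t}t.\tag{5}$$

Since $\mathbb E|a^*_{T_t}|=|a^*|\,t/n$, this yields

$$\frac{\mathbb E L_t}{t}=k\,\frac{h(t/n)}t+\frac{|a^*|-k}{n}\log\frac{n-t}t.$$

The last term sums to zero over $1\le t<n$, by the symmetry $t\leftrightarrow n-t$. Step $n$ costs nothing. Consequently,

$$\mathbb E\log\frac1Q=\sum_{t<n}\mathbb Ec_t\le\sum_{t<n}\frac{\mathbb EL_t}t=kC_n,\tag{6}$$

and Lemma 1 finishes the proof. ∎

**Corollary 1.** *There is a randomized online algorithm without advice that, on every OPA instance in uniformly random order, outputs the optimum with probability at least $e^{-\pi^2k/6}$.*

*Proof.* Sample each decision from $q_t$. By (6) and Jensen's inequality, the success probability is at least $\mathbb EQ\ge2^{-\kappa k}$. ∎

For $k=1$ this is weaker than the classical $1/e$. Its content is that a success probability independent of $n$ survives arbitrary complementarities among items.

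### 2.5 Optimality of R-PACK

Our lower bounds use a simple class of matching instances. There are $k$ items and $n=Nk$ bidders, divided into $k$ groups of size $N$. The bidders in group $j$ are interested only in item $j$. Algorithms may see numerical values and may be randomized, with coins known to the oracle.

**Theorem 2.** *For these instances, the following hold.*

*(a) In random order, every algorithm that always outputs an optimum has expected advice cost at least $kC_N$, in the supremum over instances. For fixed $N$ and $\varepsilon>0$, the best worst-case success probability achievable with $k(C_N-\varepsilon)$ bits tends to zero as $k\to\infty$.*

*(b) For some known, independent, finitely supported distributions and a fixed order, always outputting an optimum takes at least $kC_N$ bits in expectation.*

*(c) For some known correlated distribution and a fixed order, it takes at least $k\log N$ bits in expectation.*

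We use one lemma for all three parts. Consider a random input, with observation $X_t$ and required decision $A_t$ at step $t$. Define

$$P_t=\prod_{u\le t}\Pr(A_u\mid X_{\le u},A_{<u}),\qquad\Xi=\log(1/P_n),$$

where each conditional probability is evaluated at the realized decision. Thus $\mathbb E\Xi=\sum_tH(A_t\mid X_{\le t},A_{<t})$.

**Lemma 3.** *For any algorithm, let $\ell$ be the least number of bits it reads on a tape that makes it output $A_{\le n}$, with $\ell=\infty$ if there is no such tape. Then $\mathbb E\ell\ge\mathbb E\Xi$, and $\Pr(\ell\le\Xi-\gamma)\le2^{-\gamma}$ for every $\gamma>0$.*

*Proof.* Fix the algorithm's coins. For a given input, let $R_t$ be the probability that its first $t$ decisions are $A_{\le t}$ when the tape is uniformly random. This depends only on $X_{\le t}$ and $A_{\le t}$, and its sum over the possible values of $A_t$ is at most $R_{t-1}$. Hence

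$$\mathbb E[R_t/P_t\mid X_{\le t},A_{<t}]\le R_{t-1}/P_{t-1},$$

and so $\mathbb E[R_n/P_n]\le1$. Since $R_n\ge2^{-\ell}$, we have $\mathbb E\,2^{\Xi-\ell}\le1$. This remains true after averaging over the coins. Jensen's and Markov's inequalities give the two claims. ∎

*Proof of Theorem 2.* In each construction the groups are independent and identically distributed, and the optimum is almost surely unique. We include the arrival order of the identifiers in $X_1$, which can only help the algorithm. Then $\Xi=\Xi_1+\dots+\Xi_k$, where the $\Xi_j$ are i.i.d., each is computed within one group, and $\mathbb E\Xi_j\le N$. Number the bidders of a group $1,\dots,N$ in order of arrival.

(a) We use a Pareto mixture of uniforms, a classical way to make values uninformative (Stewart 1978; see also Gnedin 1994). Fix $\alpha>0$. Draw $\theta$ with density $\alpha\theta^{-\alpha-1}$ on $[1,\infty)$, and then draw the group's values independently and uniformly from $[0,\theta]$. Shuffle all $n$ bidders uniformly.

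Suppose that the $r$-th value $v$ of the group is the best so far and that $v\ge1$. The earlier optimal decisions are then all rejections, so they reveal nothing further. The posterior density of $\theta$ is $(r+\alpha)v^{r+\alpha}\theta^{-r-\alpha-1}$ on $[v,\infty)$. The bidder therefore wins with conditional probability

$$\int_v^\infty\Big(\frac v\theta\Big)^{N-r}(r+\alpha)v^{r+\alpha}\theta^{-r-\alpha-1}\,d\theta=\frac{r+\alpha}{N+\alpha}.$$

The $r$-th value is the best so far with probability $1/r$, and it is below one with probability $\alpha/(1+\alpha)\le\alpha$. Hence

$$\mathbb E\Xi_1\ge\sum_{r<N}\Big(\frac1r-\alpha\Big)h\Big(\frac{r+\alpha}{N+\alpha}\Big),$$

and the right side tends to $C_N$ as $\alpha\to0$. Lemma 3 gives the first claim, because a supremum over instances is at least an average.

For the second claim, fix $\alpha$ with $\mathbb E\Xi_1\ge C_N-\varepsilon/3$. By Lemma 3, the average success probability is at most

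$$\Pr\big(\Xi<k(C_N-2\varepsilon/3)\big)+2^{-\varepsilon k/3}.$$

This tends to zero by the law of large numbers.

(b) Independently for each $r$, bidder $r$ is *active* with probability $1/r$, and then has value $r$. An inactive bidder can only be rejected. The last active bidder wins. An active bidder $r$ thus wins with conditional probability $\prod_{u=r+1}^N(1-1/u)=r/N$. So $\mathbb E\Xi_1=C_N$.

(c) Choose $o$ uniformly from $\{1,\dots,N\}$, and make exactly the bidders $r\le o$ active, again with value $r$. An active bidder $r$ wins with conditional probability $1/(N-r+1)$. The conditional probabilities of the correct decisions multiply to $1/N$, so $\Xi_1=\log N$. ∎

Since $C_N\to\kappa$, the constant in Theorem 1 is the best possible. Part (c) shows that some assumption on the input is needed for a bound independent of $n$.

## 3 Advice for Independent Requests

We now drop the random order and assume independence instead. The argument does not use the packing structure, so we give it for an arbitrary function.

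### 3.1 A Meta-Problem

Let $X_1,\dots,X_n$ be independent random variables with known, finitely supported distributions. Let $A=(A_1,\dots,A_n)$ be any function of $X=(X_1,\dots,X_n)$. Party $i$ holds $X_i$ and must receive the decision $A_i$.

In the *online* version, the parties arrive one at a time and reveal their indices and inputs. In the *broadcast* version, the oracle publishes one word of a prefix-free code, and party $i$ must compute $A_i$ from that word and $X_i$ alone. A broadcast scheme works online in any order, even one chosen after seeing $X$.

For $U\subseteq[n]$, define

$$g(U)=H(A_U\mid X_U),\qquad\bar g=2^{-n}\sum_{U\subseteq[n]}g(U).$$

Thus $g(U)$ is the information that the parties in $U$ still lack after pooling their inputs.

### 3.2 The Cost of Coordination

**Theorem 3.** *For independent, finitely supported inputs with known distributions, and any function $A$ of them, the following hold.*

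*(a) A deterministic online algorithm always outputs $A$ and, for every fixed arrival order, reads at most $4\bar g+2$ bits in expectation. It need not know the order in advance.*

*(b) A deterministic broadcast scheme always produces $A$, with expected message length at most $6\bar g+2\log(6\bar g+1)+1$.*

*(c) Every broadcast scheme that always produces $A$ has expected length at least $\max_Ug(U)\ge\bar g$. The factor $4$ in (a) cannot be lowered for general $A$.*

**Corollary 2.** *If the requests of an OPA instance are independent, with known finitely supported distributions, then $4k+2$ bits suffice in expectation to output the optimum in any fixed order. A broadcast of expected length at most $6k+2\log(6k+1)+1$ lets every request compute its own option in the optimum.*

*Proof.* Take $A=a^*$. By Lemma 2, once $X_U$ is known, $A_U$ has at most $\sum_s\binom ks=2^k$ possible values. Hence $g(U)\le k$ for all $U$. ∎

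The corollary applies in particular to auctions in which no item prices support the optimal allocation.

### 3.3 Proof of Theorem 3

We split the parties into two random halves. The inputs and decisions of one half predict the individual decisions of the other half well, and yet the halves have little mutual information. Parts (a) and (b) exploit these two facts in different ways.

Write $Z_i=(X_i,A_i)$ and $V=[n]\setminus U$, and put

$$\rho(U)=\sum_{i\notin U}H(A_i\mid X_i,Z_U).$$

**Two estimates.** For uniformly random $U$,

$$\mathbb E_U\,\rho(U)=\mathbb E_U\sum_{i\in U}H(A_i\mid X_U,A_{U\setminus\{i\}})\le\mathbb E_U\,H(A_U\mid X_U)=\bar g.\tag{7}$$

The first equality uses the bijection $(U,i)\mapsto(U\cup\{i\},i)$, together with the fact that all subsets are equally likely. The inequality follows from the chain rule, since conditioning reduces entropy.

Next, $H(Z_U)=H(X_U)+g(U)$ for every $U$. Also $H(Z)=H(X)=H(X_U)+H(X_V)$, because $A$ is a function of $X$ and the inputs are independent. Therefore

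$$I(Z_U;Z_V)=g(U)+g(V).\tag{8}$$

**Part (a).** When a party arrives, guess its decision from the conditional law given its input and all earlier inputs and decisions. This rule does not refer to the future order. Relabel the parties in order of arrival, so that

$$\mathbb E\log(1/Q)=\sum_tH(A_t\mid X_t,Z_{<t}).$$

Fix $U$. For $t\in V$,

$$\begin{aligned}H(A_t\mid X_t,Z_{<t})&=H(A_t\mid X_t,Z_{<t},Z_U)+I(A_t;Z_U\mid X_t,Z_{<t})\\&\le H(A_t\mid X_t,Z_U)+I(Z_t;Z_U\mid Z_{<t}).\end{aligned}$$

By the chain rule,

$$\sum_{t\in V}I(Z_t;Z_U\mid Z_{<t})=\sum_{t\in V}H(Z_t\mid Z_{<t})-H(Z_V\mid Z_U).$$

Adding the same estimates with $U$ and $V$ exchanged gives

$$\begin{aligned}\mathbb E\log(1/Q)&\le\rho(U)+\rho(V)+H(Z)-H(Z_V\mid Z_U)-H(Z_U\mid Z_V)\\&=\rho(U)+\rho(V)+I(Z_U;Z_V).\end{aligned}$$

By (7) and (8), the average of the right side over $U$ is at most $4\bar g$. Lemma 1, with $A$ in place of $a^*$, proves (a).

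**Part (b).** By (7) and (8), we can fix $U$ such that

$$\rho(U)+\rho(V)+2I(Z_U;Z_V)\le6\bar g.$$

We construct a random profile $f=(f_1,\dots,f_n)$ of local strategies, independently of $X$. Draw a fictitious record $Z'_U$ from the law of $Z_U$. For each $i\in V$ and each possible input $x_i$, independently draw $f_i(x_i)$ from the law of $A_i$ given $X_i=x_i$ and $Z_U=Z'_U$. If the conditioning event has probability zero, choose arbitrarily. Independently construct $(f_i)_{i\in U}$ in the same way from a fictitious record $Z_V'$.

Given $X$, the probability that $f_i(X_i)=A_i$ for all $i$ is a product $Q_U(Z_U)\,Q_V(Z_V)$, where

$$Q_V(z_V)=\sum_{z_U}\Pr(z_U)\prod_{i\in V}\Pr(a_i\mid x_i,z_U)$$

and $Q_U$ is defined symmetrically. Restrict the sum to those $z_U$ with $\Pr(z_U\mid z_V)>0$, and apply Jensen's inequality:

$$\log\frac1{Q_V(z_V)}\le\sum_{z_U}\Pr(z_U\mid z_V)\left[\log\frac{\Pr(z_U\mid z_V)}{\Pr(z_U)}+\sum_{i\in V}\log\frac1{\Pr(a_i\mid x_i,z_U)}\right].$$

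Taking expectations gives $\mathbb E\log(1/Q_V)\le I(Z_U;Z_V)+\rho(U)$. Together with the symmetric bound, this shows that $\mathbb E\log(1/(Q_UQ_V))\le6\bar g$.

Draw independent profiles $f^1,f^2,\dots$, and let $J$ be the first index at which every party's decision is correct. Given $X$, the index $J$ is geometric with mean $1/(Q_UQ_V)$. Hence $\mathbb E\log J\le6\bar g$.

The code of Elias (1975) writes $J$ with at most $\log J+2\log(1+\log J)+1$ bits. By concavity, the expected length is at most the claimed bound. Some fixed sequence of profiles does at least as well, and for it $J$ is finite on the whole support of $X$. Make this sequence part of the scheme. The oracle publishes $J$, and party $i$ outputs $f_i^J(X_i)$.

**Part (c).** The message $M$ and the inputs $X_U$ determine $A_U$. So $g(U)\le H(M)\le\mathbb E|M|$.

For the last claim, let $n\ge2$, let the $X_i$ be fair bits, and set $A_i=X_{i+1}$ with indices modulo $n$. Then $g(U)$ counts the $i\in U$ with $i+1\notin U$, so $\bar g=n/4$. In the order $1,\dots,n$ we have $\Xi=n-1$. Lemma 3 then requires $4\bar g-1$ bits. ∎

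## 4 Extensions: Concentration, Matroids, and Capacities

We now strengthen Theorem 1 to a high-probability bound, and apply both methods to constraints outside OPA.

### 4.1 A Sharp Threshold

**Theorem 4.** *Suppose that $n\ge2$, that every menu has at most $D$ options, and that every option has dimension at most $d$. A variant of R-PACK always outputs the optimum. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over a uniformly random order, it reads at most*

$$\kappa k+O\Big(\sqrt{k\,(d+\log(nD))/\delta}\Big)$$

*bits. The implied constant is absolute.*

*Proof.* For $t<n$, mix $q_t$ with the uniform distribution on the menu, giving the latter weight $1/n$. Put $\Lambda=\log(nD)$ and $c'_t=\min(c_t,\Lambda)$. Step $t$ now costs at most $c'_t+\log\frac n{n-1}$. The advice cost is thus at most $\sum_{t<n}c'_t+\log e+2$.

Let $\mu_t=\mathbb E[c'_t\mid T_t,\dots,T_n]$. By (4), $\mu_t\le L_t/t$. When the order is revealed backwards, the variables $c'_t-\mu_t$ are martingale differences. By (6), their sum has variance at most $\sum_t\mathbb E[(c_t')^2]\le\Lambda\kappa k$.

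It remains to control $\sum_tL_t/t$, whose mean is $kC_n$. Let $\tau_i$ be the position of request $i$, and let $d_i$ be the dimension of $a_i^*$. By (5), this sum equals a constant plus $\sum_id_i\varphi(\tau_i)$, where

$$\varphi(\tau)=\sum_{t=\tau}^{n-1}\frac1t\log\frac{n-t}t.$$

For uniform $\tau$, the symmetry $t\leftrightarrow n-t$ gives $\mathbb E\varphi(\tau)=0$. The same symmetry gives $\sum_{t<n}\frac1t\log\frac n{n-t}=C_n$. Hence

$$|\varphi(\tau)|\le\kappa+\Big(1+\ln\frac n\tau\Big)\log\frac n\tau.$$

The right side is a decreasing, square-integrable function of $\tau/n\in(0,1]$. So $\mathbb E\varphi(\tau)^2=O(1)$.

For $i\ne j$, the covariance of $\varphi(\tau_i)$ and $\varphi(\tau_j)$ is $-\mathbb E\varphi(\tau)^2/(n-1)\le0$. The variance of $\sum_tL_t/t$ is therefore $O(\sum_id_i^2)=O(dk)$. Chebyshev's inequality, applied to both sums, proves the theorem. ∎

Theorems 2(a) and 4 give a threshold for weighted bipartite matching in random order, with $k$ offline and $Nk$ online vertices. Fix $\varepsilon>0$ and a sufficiently large $N$, and let $k\to\infty$. With a budget of $(\kappa+\varepsilon)k$ bits, the optimum is found with probability $1-o(1)$ on every instance. With $(\kappa-\varepsilon)k$ bits, every algorithm has an instance on which it succeeds with probability $o(1)$.

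### 4.2 Arbitrary Matroids

In this variant, the requests are the elements of a matroid of rank at most $k$. They have positive weights, and the goal is to select a maximum-weight basis. The matroid need not be linear.

**Theorem 5.** *In uniformly random order, $\kappa k+2$ bits suffice in expectation, using only weight comparisons and independence queries on elements already seen. For a known matroid with independent weights from known finitely supported distributions, the bounds of Corollary 2 hold.*

*Proof.* Break ties by identifier. Let $B(T)$ be the greedy basis of $T$, and let $a^*$ be the greedy basis of the whole matroid. An element of $a^*$ is not spanned by the elements that precede it in the greedy order. It is therefore not spanned by those that lie in $T$, and so $a^*\cap T\subseteq B(T)$.

Take $\mathcal F(T)$ to be the family of all subsets of $B(T)$, with size meaning cardinality. Both conclusions of Lemma 2 hold. The proofs of Theorem 1 and Corollary 2 use only these conclusions and the additivity of size. ∎

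### 4.3 Integer Capacities

In this variant, there are $m$ resources with known integer capacities $b_1,\dots,b_m\ge1$. Each option has a value and consumes a vector in $\mathbb Z_{\ge0}^m$, and we assume that a feasible assignment exists. This covers knapsack, multi-unit auctions, and packing integer programs.

**Theorem 6.** *In uniformly random order, $O\big(\sum_j\log^2(b_j+1)\big)$ bits suffice in expectation to output an optimum. For independent requests with known finitely supported distributions, a broadcast of expected length $O\big(\sum_j\log(b_j+1)\big)$ suffices.*

*Proof.* For each attainable consumption vector $u\le b$, put into $\mathcal F(T)$ the $\succ$-best assignment on $T$ that consumes exactly $u$. By (1), $a_T^*\in\mathcal F(T)$. Since $|\mathcal F(T)|\le\prod_j(b_j+1)$, Theorem 3 gives the second claim.

For the first claim, let $t=|T|$ and $x_j=tb_j/n$. Run Algorithm 1, giving the member with consumption $u$ the weight

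$$\prod_j\frac1{1+x_j}\Big(\frac{x_j}{1+x_j}\Big)^{u_j}.$$

These weights sum to at most one, so (3) and (4) still hold.

The expected consumption of resource $j$ by $a^*_{T_t}$ is at most $x_j$. Hence $\mathbb EL_t\le\sum_jG(x_j)$, where $G(x)=\log(1+x)+x\log(1+1/x)$. The function $G(x)/x$ is decreasing and integrable near zero, and $G(x)\le\log(1+x)+\log e$. Therefore

$$\sum_{t<n}\frac{G(tb_j/n)}t\le\int_0^{b_j}\frac{G(x)}x\,dx=O\big(\log^2(b_j+1)\big).$$

Summing over $j$ and applying Lemma 1 proves the claim. ∎

## 5 Conclusions and Future Work

We determined the leading constant in the amount of correct advice needed for exact online packing in random order. It is $\pi^2/6$ nats per item in expectation, and separate secretary problems attain it. For independent requests with known finite distributions, a constant number of bits per item suffices even when each request acts alone.

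Three questions remain open. First, our algorithms may take exponential time, and we do not know whether linear advice for matching can be decoded in polynomial time. Second, for independent requests in a fixed order, the optimal constant for OPA lies between $\kappa$ and $4$ bits per item. Third, a single wrong bit can derail our decoders, and it would be valuable to have equally short advice whose benefit degrades gradually with errors.
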